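# ACCELERATION OF THE SUCCESSIVE OVER-RELAXATION METHOD FOR QUADRATIC TRANSPORTATION PROBLEMS BY REDUNDANT EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** The SOR version of Hildreth's algorithm solves an $M\times N$ quadratic transportation problem by sweeping through the supply equations, the demand equations and the bounds. We ask what is gained by inserting, before the bounds, $q$ equations implied by the given ones. Let $1=\sigma_0>\sigma_1\ge\cdots$ be the singular values of the normalized matrix of reciprocal weights. Suppose that the order is fixed and that each sweep uses one relaxation parameter, chosen in advance. We prove that the best worst-case dual gap after $t$ sweeps, relative to the squared norm of the optimal multipliers, has order $t^{-2}+\sigma_{\lceil q/2\rceil}/t$. The upper bound has an absolute constant. The lower bound holds for $M,N\ge4$, with a constant depending only on $q$ and the ratio of the extreme weights. For equal weights, no choice of parameters improves on $1/t$, whereas the single equation for the total flow makes $1/t^2$ attainable.

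## 1 Introduction

We study the quadratic transportation problem

$$\begin{array}{lll}\mathrm{TP:}&\min&\frac12\sum_{i=1}^M\sum_{j=1}^N w_{ij}(x_{ij}-x^0_{ij})^2\\[2pt] &\text{s.t.}&\sum_j x_{ij}=s_i,\quad \sum_i x_{ij}=s'_j,\quad \gamma_{ij}\le x_{ij}\le\delta_{ij},\end{array}$$

where $M,N\ge2$ and the weights $w_{ij}$ are positive. We call $x^0,s,s',\gamma,\delta$ the *data*, and put $\Lambda=\max w_{ij}/\min w_{ij}$. The problem is assumed feasible, and its solution is denoted by $x^*$.

Shimazu, Fukushima and Ibaraki [13] gave a successive over-relaxation (SOR) version of Hildreth's algorithm [5] for interval constraints. They proved that it eventually converges linearly and, following Zenios and Censor [18], applied it to TP. For methods of this type, however, the linear phase can be preceded by an arbitrarily long stall [1]. The general bounds for cyclic coordinate descent that cover the whole run are of order $1/t$ after $t$ sweeps [6]. See [11] for a recent sharp analysis of a single sweep.

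The order $1/t^2$ is available if the method is changed by adding extrapolation steps [2, 3]. Over-relaxation alone is known to give a square-root speed-up for linear problems with two blocks [12, 17], and locally for the Sinkhorn algorithm [9, 15]. Problem TP is not of this kind, since it has three mutually coupled blocks of constraints, one of them consisting of inequalities.

A peculiarity of TP suggests our question. The total flow is prescribed twice, by the supplies and by the demands. As the relaxation parameter $\omega$ approaches 2, an error in the total is reflected twice, and the two reflections cancel. Would it help to prescribe the total a third time? More generally, how much can $q$ redundant equations accelerate the method?

We show that the best worst-case dual gap has order

$$\frac1{t^2}+\frac{\sigma_{\lceil q/2\rceil}}{t},$$

where $1=\sigma_0>\sigma_1\ge\cdots$ are the singular values of the normalized matrix $(1/w_{ij})$. Here the order of the constraints is fixed with the bounds last, and $\omega$ may vary between sweeps but not with the data. For $M,N\ge4$, the constants depend only on $q$ and $\Lambda$. It follows that exactly $2\operatorname{rank}(1/w_{ij})-1$ redundant equations are needed for the order $1/t^2$. The accelerated method is still a row-action method, with no extrapolation and a monotone dual objective.

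Redundancy is known to help relaxation methods by improving conditioning, as in Griebel's interpretation of multigrid [4]. The mechanism here is different. For equal weights the equations are already well conditioned, and for $\omega=1$ the step for the total flow does nothing.

Section 2 recalls the SOR method, and Section 3 specifies the redundant equations and the parameters. Section 4 proves the upper and lower bounds. Section 5 treats product weights and random weights, and Section 6 contains concluding remarks.

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants, which may change from line to line.

### 2.1 The equations and the dual problem

We equip $R^{M\times N}$ with the inner product $\langle x,y\rangle=\sum w_{ij}x_{ij}y_{ij}$ and its norm $\|\cdot\|$. The normals of the supply equations are mutually orthogonal, as are those of the demand equations. They span, respectively,

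$$V_1=\{(a_i/w_{ij})\mid a\in R^M\},\qquad V_2=\{(b_j/w_{ij})\mid b\in R^N\}.$$

Let $P_1,P_2,P_W$ be the orthogonal projections onto $V_1$, $V_2$ and $W=V_1+V_2$. The inner products between the unit normals of the two families form the matrix with entries

$$w_{ij}^{-1}\Big(\sum_l w_{il}^{-1}\Big)^{-1/2}\Big(\sum_l w_{lj}^{-1}\Big)^{-1/2}.\tag{1}$$

Let $\sigma_0\ge\sigma_1\ge\cdots$ be its singular values, continued by zeros. Its singular value decomposition gives orthonormal bases $f_0,f_1,\ldots$ of $V_1$ and $g_0,g_1,\ldots$ of $V_2$, with $\langle f_i,g_i\rangle=\sigma_i$ and $\langle f_i,g_j\rangle=0$ for $i\ne j$. The space $V_1\cap V_2$ is spanned by $(1/w_{ij})$. Hence $1=\sigma_0>\sigma_1$, and $f_0=g_0$ is the normal of the *total flow equation*

$$\sum_{i,j}x_{ij}=\sum_i s_i.\tag{2}$$

Let $\bar x$ satisfy the equations of TP. A *redundant equation* is an equation $\langle v,x\rangle=\langle v,\bar x\rangle$ with $v\in W$ and $\|v\|=1$. It is a linear combination of the given equations.

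Let $\chi(z)=\max\{\langle z,x\rangle\mid\gamma\le x\le\delta\}$. The dual of TP is to maximize

$$\Phi(p,z)=\langle x^0,p+z\rangle-\tfrac12\|p+z\|^2-\langle p,\bar x\rangle-\chi(z)$$

over pairs $u=(p,z)\in W\times R^{M\times N}$. The primal point associated with $u$ is $x=x^0-p-z$. The *dual gap* is $F(u)=\max\Phi-\Phi(u)$. Define

$$L^2=\min\{\|a\|^2+\|b\|^2+\|z\|^2\mid a\in V_1,\ b\in V_2,\ F(a+b,z)=0\}.$$

Thus $L$ is the Euclidean norm of the smallest multiplier vector of TP, when all normals have unit length. It does not depend on any added equations.

The *residual* $r(x)$ is the largest of the distances from $x$ to the three sets defined by the supplies, the demands and the bounds.

### 2.2 The SOR method

For a given list of equations, the method of [13] takes the following form. In [13] the parameter $\omega$ is the same in all sweeps.

**Algorithm 2.1.**

Initialization: Let $(x,p,z):=(x^0,0,0)$.

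Sweep with parameter $\omega\in(0,2)$:

Step 1. For each equation of the list in turn, with unit normal $v$, let
$$\Delta:=\omega\langle v,\bar x-x\rangle,\qquad x:=x+\Delta v,\qquad p:=p-\Delta v.$$

Step 2. For each $(i,j)$, with mid denoting the median, let
$$\Delta:=\operatorname{mid}\big(z_{ij},\,\omega(\gamma_{ij}-x_{ij}),\,\omega(\delta_{ij}-x_{ij})\big),\qquad x_{ij}:=x_{ij}+\Delta,\qquad z_{ij}:=z_{ij}-\Delta.$$

## 3 SOR methods with redundant equations

A *$q$-list* consists of the supply equations followed by the demand equations, with at most $q$ redundant equations inserted at arbitrary places. For given weights, define

$$\rho_t(q)=\inf\ \sup\ F(u_t)/L^2,$$

where $u_t$ is the iterate of Algorithm 2.1 after $t$ sweeps. The supremum is over all feasible data with $L>0$. The infimum is over all $q$-lists and all parameters $\omega_1,\ldots,\omega_t\in(0,2)$.

The following choice will turn out to be of optimal order. For $1\le i<\min(M,N)$, put $h_i=(g_i-\sigma_if_i)/\sqrt{1-\sigma_i^2}$.

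**Algorithm 3.1.**

Initialization: Choose $t\ge1$ and $0\le k\le\min(M,N)$. After the demand equations, append the redundant equations with normals
$$g_0,\ldots,g_{k-1},\ h_1,\ldots,h_{k-1}.$$
Let $\sigma:=\sigma_k$ and, for $n=1,\ldots,t$,
$$\alpha:=\frac1{t+\sigma t^2},\qquad \tau_n:=\alpha n(n+1),\qquad \omega_n:=\frac{2\tau_n}{\tau_n+2}.\tag{3}$$

Phase I: Run Algorithm 2.1 with parameters $\omega_1,\ldots,\omega_t$.

Phase II: Continue with parameters $\omega_t,\ldots,\omega_1$.

For $k\ge1$ this adds $2k-1$ equations, each costing $O(MN)$ operations per sweep. For $k=1$ it adds only (2), and for $k=0$ it adds none. Note that

$$\alpha t\le1,\qquad \sigma\tau_n\le1,\qquad \frac1{\alpha t^3}=\frac1{t^2}+\frac\sigma t.\tag{4}$$

The quantity $\tau=2\omega/(2-\omega)$ acts as a time step, as observed for linear SOR in [10].

## 4 Convergence Theorems

Translating the problem leaves $\Phi$ and the dual iterates unchanged. We may therefore assume $x^*=\bar x=0$. Then $\chi\ge0$, and

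$$F(p,z)=\tfrac12\|x\|^2+\chi(z).\tag{5}$$

In particular, $\|x-x^*\|^2\le2F$.

Step 1 is now a linear map $T_\omega$, a product of relaxed orthogonal projections. It is the identity on $W^\perp$. For $0<\omega<2$ it is a strict contraction on $W$, because the normals span $W$.

Let one sweep take $u$ to $u^+$ and $x$ to $x^+$, and write $d=(d_p,d_z)=u^+-u$. Put $\zeta=T_\omega x-d_z/\omega$. By the median rule, $\gamma\le\zeta\le\delta$. Moreover, $\zeta_{ij}=\delta_{ij}$ if $z^+_{ij}>0$, and $\zeta_{ij}=\gamma_{ij}$ if $z^+_{ij}<0$. Hence

$$d_p=(I-T_\omega)x,\qquad x^+=(1-\omega)T_\omega x+\omega\zeta,\qquad \zeta\in\partial\chi(z^+).\tag{6}$$

### 4.1 Estimates for one sweep

In this subsection and the next, the list is that of Algorithm 3.1. Define the operator $Z=\frac12(I+T_\omega)(I-T_\omega)^{-1}$ on $W$, so that

$$Zd_p=P_Wx-\tfrac12d_p.\tag{7}$$

For arbitrary pairs $d,e$, and $\tau=2\omega/(2-\omega)$, define

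$$B_\tau(d,e)=\tau\langle Zd_p,e_p\rangle+\langle d_z,e_z\rangle.$$

The purpose of the redundant equations is to keep $B_\tau$ close to an inner product when $1\ll\tau\ll1/\sigma$.

**Lemma 4.1** *There are inner products $(\cdot,\cdot)_+$ and $(\cdot,\cdot)_-$ on pairs, with norms $|\cdot|_+$ and $|\cdot|=|\cdot|_-$, and a skew form $[\cdot,\cdot]$, with the following properties. Here $\tau>0$ is arbitrary if $k\ge1$, and $\tau\le1$ if $k=0$.*

(a) *We have $c|u|\le|u|_+\le C|u|$ and $\|p\|+\|z\|\le C|(p,z)|$. Also $|(a+b,z)|\le C(\|a\|+\|b\|+\|z\|)$ for $a\in V_1$, $b\in V_2$.*

(b) *We have $|[d,e]|\le\sigma|d||e|$ and*
$$\big|B_\tau(d,e)-(d,e)_\pm-\tfrac\tau2[d,e]\big|\le C\tau^{\mp1}|d||e|.$$

(c) *We have $|d|_\pm^2\le(1+C\tau^{\mp1})B_\tau(d,d)$.*

**Proof.** Let $W'$ be the sum of the line spanned by $f_0$ and the planes spanned by $f_i,g_i$ for $1\le i<k$. Let $V_1''$ and $V_2''$ be spanned by the remaining $f_i$ and $g_i$, respectively. Their sum $W''$ is direct. The line, the planes and $W''$ are mutually orthogonal and invariant under $T_\omega$.

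First let $x\in W''$. Then $(I-T_\omega)x=a+b$, where

$$a=\omega P_1x,\qquad b=\omega P_2(x-a).\tag{8}$$

For $a'\in V_1''$ and $b'\in V_2''$, we have $\langle x,a'\rangle=\langle a,a'\rangle/\omega$ and $\langle x,b'\rangle=\langle b,b'\rangle/\omega+\langle a,b'\rangle$. Since $1/\omega-1/2=1/\tau$, (7) gives

$$\tau\langle Z(a+b),a'+b'\rangle=\langle a,a'\rangle+\langle b,b'\rangle+\tfrac\tau2\big(\langle a,b'\rangle-\langle b,a'\rangle\big).\tag{9}$$

Next consider one of the planes, and let $P_f,P_g,P_h$ be the projections onto $f_i,g_i,h_i$. On this plane $P_f+P_h=I$, and therefore

$$T_\omega=(I-\omega P_h)(I-\omega P_g)^2(I-\omega P_f)=(1-\omega)I-\omega(2-\omega)X,$$

where $X=(I-\omega P_h)P_g(I-\omega P_f)$. It follows that

$$\tau Z=(I-\omega X)\big(I+(2-\omega)X\big)^{-1}.\tag{10}$$

The right side is also defined at $\omega=0$ and $\omega=2$, where it equals, respectively,

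$$G_-=(I+2P_g)^{-1},\qquad G_+=I+2(I-2P_f)P_g(I-2P_f).$$

Both operators are symmetric, with eigenvalues in $[1/3,3]$.

In the orthonormal basis $f_i,h_i$, the matrix (10) depends only on $\omega$ and the angle between $f_i$ and $g_i$. For every angle in $[0,\pi/2]$ and $0<\omega<2$, the map $T_\omega$ is a strict contraction, because $f_i,h_i$ span the plane. So the inverse in (10) exists. The symmetric part of (10) is positive definite, since

$$\langle Z(I-T_\omega)x,(I-T_\omega)x\rangle=\tfrac12\big(\|x\|^2-\|T_\omega x\|^2\big).\tag{11}$$

Thus (10) is smooth, with positive definite symmetric part, on the compact parameter set $[0,2]\times[0,\pi/2]$. Since $\omega\le\tau$ and $2-\omega\le4/\tau$, we obtain

$$\tau\langle Zp,p\rangle\ge c\|p\|^2,\qquad \|\tau Z-G_\pm\|\le C\tau^{\mp1}.\tag{12}$$

If $k\ge1$, the same calculation applies on the line, with $P_f=P_g=1$ and $P_h=0$. If $k=0$, then on the line $\tau Z=(1+(1-\omega)^2)/(2-\omega)^2$, and (12) holds for $\tau\le1$ with $G_\pm=1/2$. So (12) holds on $W'$.

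Finally, decompose $d_p=p+a+b$ and $e_p=p'+a'+b'$ along $W',V_1'',V_2''$, and set

$$(d,e)_\pm=\langle G_\pm p,p'\rangle+\langle a,a'\rangle+\langle b,b'\rangle+\langle d_z,e_z\rangle,\qquad [d,e]=\langle a,b'\rangle-\langle b,a'\rangle.$$

Part (a) follows from these definitions. Parts (b) and (c) follow from (9), (12) and $|\langle a,b'\rangle|\le\sigma\|a\|\|b'\|$. □

We write $(\cdot,\cdot)_\tau$ for $(\cdot,\cdot)_-$ if $\tau\le1$, and for $(\cdot,\cdot)_+$ otherwise. We also put

$$\varepsilon(\tau)=\min(\tau,1/\tau)+\sigma\tau.$$

Given a reference pair $v$, associate with an iterate $u$ the quantities

$$e=u-v,\qquad y=e_p+e_z,\qquad m=-\tfrac12\langle y,e_p\rangle.$$

Those associated with $u^+$ are $e^+,y^+,m^+$.

**Lemma 4.2** *Let $\tau$ be as in Lemma 4.1, and let $D=F(u)-F(u^+)$. Then*

(a) *$|d|_\pm^2\le(1+C\tau^{\mp1})\tau D$, and in particular $D\ge0$ and $|d|^2\le C\tau D$;*

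(b) *for every $v$,*
$$F(u^+)-F(v)+\tfrac14\|y^+\|^2\le-\frac{(d,e^+)_\tau}\tau+\frac{C\varepsilon(\tau)}\tau|d||e^+|+m-m^++C|d|^2;$$

(c) *$r(x^+)^2\le CD/\tau$ if $\tau\le2$.*

**Proof.** By (11), Step 1 decreases $F$ by $\langle Zd_p,d_p\rangle$. By (6), Step 2 decreases it by at least

$$\langle T_\omega x-\tfrac12d_z-\zeta,d_z\rangle=\|d_z\|^2/\tau.$$

Hence $\tau D\ge B_\tau(d,d)$, and (a) follows from Lemma 4.1.

The linear form $\ell(e)=-\langle x^+,e_p\rangle+\langle\zeta-x^+,e_z\rangle$ is a subgradient of $F$ at $u^+$. Using (7) and $\zeta-x^+=(\frac12-\frac1\tau)d_z$, we find, for every pair $e$,

$$\ell(e)=-\tfrac1\tau B_\tau(d,e)+\tfrac12\langle d_p+d_z,e_p\rangle+\tfrac12\langle d_z,e_p+e_z\rangle.\tag{13}$$

By (5), we have $F(u^+)-F(v)+\frac12\|y^+\|^2\le\ell(e^+)$. Since $y^+-y=d_p+d_z$, the last two terms of (13), evaluated at $e^+$, add up to

$$m-m^+-\tfrac12\langle y,d_p\rangle+\tfrac12\langle y^+,d_z\rangle\le m-m^++\tfrac14\|y^+\|^2+C|d|^2.$$

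Now (b) follows from Lemma 4.1 (b).

If $\tau\le2$, then (13) gives $|\ell(e)|\le C|d||e|/\tau$. Taking $e=(P_1x^+,0)$, $(P_2x^+,0)$ and $(0,\zeta-x^+)$, we get $r(x^+)\le C|d|/\tau$. Together with (a), this proves (c). □

### 4.2 Rate of convergence

Write $\varepsilon_n=\varepsilon(\tau_n)$, and let $|\cdot|_n$ be the norm of $(\cdot,\cdot)_{\tau_n}$. From (4) and $\alpha n^2\le\tau_n\le2\alpha n^2$, we have

$$\varepsilon_n\le2,\qquad \sum_{n=1}^t\Big(\frac{\varepsilon_n}n+\frac1{n^2}+\sqrt{\frac\alpha n}+\alpha\Big)\le C.\tag{14}$$

To bound the first term, split the sum at $n=\alpha^{-1/2}$.

The next proof uses a Lyapunov function of the kind familiar from accelerated gradient methods [14].

**Theorem 4.1** *For all weights and all feasible data, the iterate at the end of Phase I satisfies*

$$F(u_t)\le C\Big(\frac1{t^2}+\frac{\sigma_k}t\Big)L^2.$$

**Proof.** Let $v$ be a dual solution attaining $L$. Let $e_n,y_n,m_n$ belong to $u_n$, and put

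$$d_n=u_n-u_{n-1},\qquad E_n=F(u_n),\qquad D_n=E_{n-1}-E_n.$$

By (5), $\|y_n\|^2\le2E_n$, with equality for $n=0$. Also $|e_0|\le CL$, and hence $E_0\le CL^2$. We consider $1\le n\le\eta t$, where $\eta$ is a small absolute constant. In this range $\tau_n\le2\eta n$.

Multiply Lemma 4.2 (b) by $\tau_n$. Since $-2(d_n,e_n)_{\tau_n}\le|e_{n-1}|_n^2-|e_n|_n^2$, we obtain

$$\tfrac12|e_n|_n^2+\tau_n(m_n+E_n)\le\tfrac12|e_{n-1}|_n^2+\tau_nm_{n-1}+C\varepsilon_n|d_n||e_{n-1}|+C(1+\tau_n)|d_n|^2.\tag{15}$$

By Lemma 4.2 (a) and the arithmetic-geometric mean inequality, the last two terms add up to at most

$$(n/6+C_1+C_1\tau_n)\tau_nD_n+C\varepsilon_n|e_{n-1}|^2/n,$$

where $C_1$ is absolute. Take $\eta\le1/(12C_1)$, and put $\Theta_n=(n/3+C_1)\tau_n$. Then the quantity

$$U_n=\tfrac12|e_n|_n^2+\tau_nm_n+(\Theta_n+\tau_n)E_n$$

satisfies

$$U_n\le\tfrac12|e_{n-1}|_n^2+\tau_nm_{n-1}+\Theta_nE_{n-1}+C\varepsilon_n|e_{n-1}|^2/n.\tag{16}$$

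In particular, $U_1\le CL^2$. Since $|m_n|\le C\sqrt{E_n}\,|e_n|$, we have

$$\tau_n|m_n|\le C\sqrt{\alpha n}\,\big(|e_n|^2+n\tau_nE_n\big).\tag{17}$$

As $\alpha n\le\eta$, decreasing $\eta$ if necessary gives $U_n\ge c(|e_n|^2+n\tau_nE_n)$.

For $n\ge2$, we compare the right side of (16) with $U_{n-1}$. We have

$$\tau_n-\tau_{n-1}=\frac{2\tau_{n-1}}{n-1},\qquad \Theta_n-\Theta_{n-1}-\tau_{n-1}=\Big(\frac23+2C_1\Big)\alpha n.$$

With (17), these identities yield

$$U_n\le\Big(1+C\Big(\frac{\varepsilon_n}n+\frac1{n^2}+\sqrt{\frac\alpha n}\Big)\Big)U_{n-1},$$

provided that the norms $|\cdot|_n$ and $|\cdot|_{n-1}$ coincide. They differ for at most one $n$, and there $U_n\le CU_{n-1}$. By (14), $U_n\le CL^2$ throughout. Hence $\alpha n^3E_n\le CL^2$.

If $\eta t\ge1$, take $n=\lfloor\eta t\rfloor$ and use (4) and $E_t\le E_n$. Otherwise $t$ is bounded by an absolute constant, and $E_t\le E_0$ suffices. □

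The stopping tests of [13] are based on the violation of the constraints. Phase II makes this violation as small in order as the gap, rather than its square root. We borrow from [7, 8] the idea of taking the final iterate as the reference point.

**Theorem 4.2** *For all weights and all feasible data, the point $x$ at the end of Phase II satisfies*

$$r(x)\le C\Big(\frac1{t^2}+\frac{\sigma_k}t\Big)L.$$

**Proof.** Number the iterates of Phase II backwards, so that $v_0$ is the last one and the sweep with parameter $\omega_n$ takes $v_n$ to $v_{n-1}$. Take $v=v_0$, let $e_n,y_n,m_n$ belong to $v_n$, and put

$$E_n=F(v_n)-F(v_0),\qquad D_n=E_n-E_{n-1}.$$

We have $\sum_{l<n}\tau_l=(n-1)\tau_n/3$. Apply Lemma 4.2 (a), with the sign belonging to $\tau_n$, and the Cauchy-Schwarz inequality. This gives

$$|e_{n-1}|_n^2\le E_{n-1}\sum_{l<n}(1+C\tau_l^{\mp1})\tau_l\le(1+C\varepsilon_n)\frac{n\tau_n}3E_{n-1}.$$

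Similarly, $|e_n|^2\le C\alpha n^3E_n$, so that

$$|m_n|\le C\|y_n\|\sqrt{\alpha n^3E_n}.\tag{18}$$

Lemma 4.2 (b) now yields

$$E_{n-1}+\tfrac14\|y_{n-1}\|^2\le(1+C\varepsilon_n)\sqrt{nD_nE_{n-1}/3}+m_n-m_{n-1}+C\tau_nD_n.$$

The first term on the right is at most $\frac12E_{n-1}+(1+C\varepsilon_n)^2nD_n/6$. Therefore

$$3E_{n-1}+\|y_{n-1}\|^2\le A_nD_n+6(m_n-m_{n-1}),\tag{19}$$

where $A_n=n+C_2(n\varepsilon_n+\tau_n)$ and $C_2$ is absolute. We have $n\le A_n\le Cn$. Also $|A_{n+1}-A_n|\le C$, because $\varepsilon_{n+1}/\varepsilon_n$ lies between $n/(n+2)$ and $(n+2)/n$.

Let $K\ge1$ be an absolute constant to be chosen, and let $J=\lceil t/K\rceil$. We claim that

$$E_1\le CJ^{-3}F(v_t).\tag{20}$$

This is clear if $J=1$, so let $J\ge2$. For $1\le n<J$, put $\nu_n=1/n+K\alpha n$, so that $\nu_n\le2$. Define positive weights by

$$\mu_1=1,\qquad \mu_{n+1}(A_{n+1}+3-\nu_n)=\mu_nA_n.$$

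Then $|\mu_n-\mu_{n+1}|\le C\mu_{n+1}/n$, with $C$ independent of $K$. Multiply (19) by $\mu_n$ and sum by parts over $1\le n\le J$. Since $E_0,y_0,m_0$ vanish, we get

$$\sum_{n=1}^{J-1}\mu_{n+1}\big(\nu_nE_n+\|y_n\|^2\big)\le\mu_J(A_JE_J+6m_J)+6\sum_{n=1}^{J-1}(\mu_n-\mu_{n+1})m_n.$$

By (18),

$$6|\mu_n-\mu_{n+1}||m_n|\le\mu_{n+1}\big(\|y_n\|^2+C_3\alpha nE_n\big),$$

with $C_3$ independent of $K$. Choosing $K=\max(1,C_3)$, we conclude that

$$\mu_2E_1\le\mu_J(A_JE_J+6m_J).$$

Here $\mu_2\ge c$ and $E_J\le F(v_t)$. By (5), $\|y_J\|^2\le8F(v_t)$, so (18) gives $|m_J|\le CJF(v_t)$. Thus $E_1\le C\mu_JA_JF(v_t)$. Finally,

$$\log\frac{\mu_nA_n}{\mu_{n+1}A_{n+1}}=\log\Big(1+\frac{3-\nu_n}{A_{n+1}}\Big)\ge\frac3{n+1}-C\Big(\frac{\varepsilon_{n+1}}{n+1}+\frac1{n^2}+\alpha\Big).$$

By (14), $\mu_JA_J\le CJ^{-3}$, which proves (20).

The last sweep has $\tau_1=2\alpha\le2$. Lemma 4.2 (c) and (20) give $r(x)^2\le CF(v_t)/(\alpha t^3)$. Since $v_t$ is the last iterate of Phase I, the result follows from (4) and Theorem 4.1. □

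### 4.3 Lower bound

Now fix an arbitrary $q$-list and arbitrary parameters $\omega_1,\ldots,\omega_t\in(0,2)$, and put $k=\lceil q/2\rceil$. Let $R=T_2$ be the product of the reflections in the equations of the list.

**Lemma 4.3** *There is a unit vector $\phi\in W$ such that*
$$2\sigma_k|\langle\phi,p\rangle|\le\|(I+R)p\|\qquad\text{for all }p\in W.$$

**Proof.** We may assume $\sigma_k>0$. Without redundant equations, the product of the reflections is $R_0=(I-2P_2)(I-2P_1)$, and

$$I+R_0=2(I-2P_2)(I-P_1-P_2).$$

The vectors $f_0$ and $f_i\pm g_i$, $1\le i\le k$, are orthogonal eigenvectors of $I-P_1-P_2$, with eigenvalues $-1$ and $\mp\sigma_i$. Thus $\|(I+R_0)p\|\ge2\sigma_k\|p\|$ on a subspace of dimension $2k+1$.

The rank of $R-R_0$ is at most $q\le2k$, so $R$ and $R_0$ agree on a nonzero vector of this subspace. Hence the largest singular value of $I+R$ on $W$ is at least $2\sigma_k$. Let $\phi$ be a corresponding right singular vector. □

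**Lemma 4.4** *Consider two problems with the same $x^0$ and with $s=0$, $s'=0$. Suppose that both boxes lie in the ball $\|x\|\le\epsilon/2$. Then the difference $\pi_t$ of their variables $p$ after $t$ sweeps satisfies*

$$\|\pi_t\|\le2\epsilon t^2,\qquad \|(I+R)\pi_t\|\le28(q+1)\epsilon t.$$

**Proof.** Let $\xi_n$ be the difference of the primal iterates. By (6),

$$\pi_n=\pi_{n-1}+(I-T_{\omega_n})\xi_{n-1},\qquad \xi_n=(1-\omega_n)T_{\omega_n}\xi_{n-1}+\omega_n\hat\zeta_n,$$

where $\|\hat\zeta_n\|\le\epsilon$ and $\pi_0=\xi_0=0$. With $\beta_n=\min(\omega_n,2-\omega_n)$, we have $\|\xi_n\|\le(1-\beta_n)\|\xi_{n-1}\|+2\epsilon$. Therefore

$$\|\xi_n\|\le2\epsilon n,\qquad \sum_{n=1}^t\beta_n\|\xi_{n-1}\|\le2\epsilon t.\tag{21}$$

The first assertion follows, because $\|I-T_\omega\|\le2$.

Now put $H_n=(I+R)\pi_n+(I-R)\xi_n$. Then

$$H_n-H_{n-1}=Y(\omega_n)\xi_{n-1}+\omega_n(I-R)\hat\zeta_n,$$

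where

$$Y(\omega)=(I+R)(I-T_\omega)+(I-R)\big((1-\omega)T_\omega-I\big).$$

Direct substitution gives $Y(0)=Y(2)=0$. Grouping consecutive supply equations and consecutive demand equations, we can write $T_\omega$ as a product of at most $2q+2$ factors $I-\omega P$, each $P$ an orthogonal projection. Hence $\|dT_\omega/d\omega\|\le2q+2$ and $\|dY/d\omega\|\le8q+10$ on $[0,2]$.

It follows that $\|Y(\omega_n)\|\le(8q+10)\beta_n$. By (21), $\|H_t\|\le(16q+24)\epsilon t$ and $\|(I-R)\xi_t\|\le4\epsilon t$. This proves the second assertion. □

For a set $\Omega$ of index pairs, let $1_\Omega x$ agree with $x$ on $\Omega$ and vanish elsewhere.

**Lemma 4.5** *Let $M,N\ge4$ and $\lambda=1/(40\Lambda)$. The index pairs can be partitioned into $\Omega_1,\Omega_2$ so that*
$$\|1_{\Omega_l}p\|^2\ge\lambda\|p\|^2\qquad(p\in W,\ l=1,2).$$

**Proof.** Let $\Omega_1$ consist of the pairs with $j-i\equiv0$ or $1\pmod4$, and let $\Omega_2$ be its complement.

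If $M=N=4$, each $\Omega_l$ is a cycle of length eight in the complete bipartite graph. For $(i,j)\notin\Omega_l$, the number $a_i+b_j$ is the alternating sum of the corresponding numbers on three consecutive edges of the cycle. Each edge occurs in three such sums. Hence

$$\sum_{i,j}(a_i+b_j)^2\le10\sum_{\Omega_l}(a_i+b_j)^2.$$

In general, choose one row and one column from each residue class, independently and uniformly, and average this inequality. The probabilities with which different pairs are chosen differ by a factor of at most 4. So the inequality holds for all $M,N\ge4$ with 40 in place of 10. Inserting the weights $1/w_{ij}$ costs a factor of at most $\Lambda$. □

**Theorem 4.3** *Let $M,N\ge4$. For all weights, every $q$-list and all $\omega_1,\ldots,\omega_t\in(0,2)$, there are feasible data with $\gamma<\delta$ and $L>0$ such that*

$$F(u_t)\ge\frac c{\Lambda^2}\Big(\frac1{t^2}+\frac{\sigma_{\lceil q/2\rceil}}{(q+1)t}\Big)L^2.$$

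**Proof.** Denote the expression in parentheses by $\theta$, so that $\theta\le2$, and put $\kappa=\lambda\theta/128$. Take $\phi$ from Lemma 4.3.

By Lemma 4.5, the symmetric operator $P_W1_{\Omega_l}$ on $W$ is at least $\lambda I$. Apply its inverse to $\phi$, and restrict the result to $\Omega_l$. This gives a matrix $\psi^l$ supported on $\Omega_l$, with

$$P_W\psi^l=\phi,\qquad \|\psi^l\|^2\le1/\lambda.$$

For $l=1,2$, consider the problem with

$$x^0=1_{\Omega_1}\phi,\qquad s=0,\quad s'=0,\qquad -\gamma_{ij}=\delta_{ij}=\kappa|\psi^l_{ij}|.$$

Both problems have $x^*=0$. Dual solutions are $(\phi,-1_{\Omega_2}\phi)$ for $l=1$ and $(0,1_{\Omega_1}\phi)$ for $l=2$.

Write $\phi_{ij}=(a_i+b_j)/w_{ij}$ with $\sum_jb_j=0$. Then $\sum_{i,j}(a_i^2+b_j^2)=\sum_{i,j}(a_i+b_j)^2$. Hence $L^2\le\Lambda+1$ for both problems.

Let $x^l,p^l,z^l$ be the iterates after $t$ sweeps, and let $F_l$ be the gaps. We have $\langle\psi^1,x^0\rangle=1$ and $\langle\psi^2,x^0\rangle=0$. Using (5) and $z^l=x^0-p^l-x^l$, we get

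$$\begin{aligned}F_1+F_2&\ge\tfrac12\|x^1\|^2+\tfrac12\|x^2\|^2+\kappa\langle\psi^1,z^1\rangle-\kappa\langle\psi^2,z^2\rangle\\&\ge\kappa\big(1-\langle\phi,p^1-p^2\rangle\big)-\kappa^2/\lambda.\end{aligned}$$

Lemmas 4.3 and 4.4, with $\epsilon=2\kappa/\sqrt\lambda$, give

$$\theta\,|\langle\phi,p^1-p^2\rangle|\le2\epsilon+14\epsilon\le\theta/4.$$

Since $\kappa/\lambda\le1/64$, we obtain $F_1+F_2>\kappa/2$. One of the problems therefore has a gap exceeding $\lambda\theta/512$, which gives the stated inequality. It has $L>0$, since otherwise its gap would be zero.

Finally, widen each degenerate interval slightly. Do so downwards if the displayed dual solution has $z_{ij}\ge0$, and upwards otherwise. That dual solution remains optimal, and the gap after $t$ sweeps changes continuously. The inequality thus persists with $\gamma<\delta$. □

Theorems 4.1 and 4.3 together answer the question of Section 1.

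**Theorem 4.4** *For $M,N\ge4$, all positive weights, $q\ge0$ and $t\ge1$,*

$$\frac c{\Lambda^2}\Big(\frac1{t^2}+\frac{\sigma_{\lceil q/2\rceil}}{(q+1)t}\Big)\le\rho_t(q)\le C\Big(\frac1{t^2}+\frac{\sigma_{\lceil q/2\rceil}}t\Big).$$

*In particular, for fixed weights and $q$, the order of $\rho_t(q)$ as $t\to\infty$ is $1/t^2$ if $q\ge2\operatorname{rank}(1/w_{ij})-1$, and $1/t$ otherwise.*

## 5 The total flow equation

### 5.1 Product weights

Suppose that $w_{ij}=w_i'w_j''$. This covers Euclidean projection onto the doubly stochastic matrices and quadratically regularized optimal transport. The matrix (1) has rank one, so $\sigma_1=0$.

With equation (2) appended, Algorithm 3.1 attains $F\le\epsilon L^2$ and $r\le\epsilon L$ in $O(\epsilon^{-1/2})$ sweeps, for any $0<\epsilon<1$. The constant is independent of the size and the weights. Without the equation, and for $M,N\ge4$, guaranteeing $F\le\epsilon L^2$ takes at least $c/(\Lambda^2\epsilon)$ sweeps, whatever parameters are chosen in advance.

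### 5.2 Random weights

Let the weights be independent and identically distributed in $[1,\Lambda]$. Then $(1/w_{ij})$ is a constant matrix plus a matrix with independent centered entries bounded by 1. Such a centered matrix has spectral norm at most $C\sqrt{M+N}$, with probability at least $1-2e^{-(M+N)}$ [16, Theorem 4.4.5]. The two sums in (1) are at least $N/\Lambda$ and $M/\Lambda$. With the same probability, therefore,

$$\sigma_1\le C\Lambda/\sqrt{\min(M,N)}.\tag{22}$$

For fixed $\Lambda$ and $M,N\ge4$, equation (2) thus improves the best worst-case gap by a factor of order at least $\min(t,\sqrt M,\sqrt N)$.

One can do better by giving up the fixed order.

**Theorem 5.1** *Let the weights be arbitrary. Run Phase I with $k=1$, using $\sigma_1^2$ in place of $\sigma$ in (3). In each sweep, let an independent fair coin decide whether the supply equations or the demand equations come first. Then*

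$$\mathbb E\,F(u_t)\le C\Big(\frac1{t^2}+\frac{\sigma_1^2}t\Big)L^2.$$

**Proof.** Exchanging the two groups leaves $T_\omega$ unchanged on the line $W'$, and reverses the sign of the skew term in (9). In particular, Lemma 4.2 (a) is unaffected. The dependence of (15) on $\sigma_1$ comes only from the term

$$\mp\tfrac12\tau_n[d_n,e_n]=\mp\tfrac12\tau_n[d_n,e_{n-1}].$$

Condition on $u_{n-1}$, and let $d,\tilde d$ be the two possible steps. Let $a+b$ and $\tilde a+\tilde b$ be their components in $W''$. By (8) and its counterpart for the other order,

$$a-\tilde a=\omega_nP_1\tilde b,\qquad \tilde b-b=\omega_nP_2a.$$

These differences have norms at most $2\sigma_1\|\tilde b\|$ and $2\sigma_1\|a\|$. The conditional mean of the skew term is therefore at most

$$\tfrac14\tau_n\big|[d-\tilde d,e_{n-1}]\big|\le C\sigma_1^2\tau_n\big(|d|+|\tilde d|\big)|e_{n-1}|.$$

Thus (15) holds in conditional mean, with $\varepsilon_n=\min(\tau_n,1/\tau_n)+\sigma_1^2\tau_n$. These numbers satisfy (14). The rest of the proof of Theorem 4.1 applies after taking expectations. □

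For random weights satisfying (22) and fixed $\Lambda$, the expected gap is therefore $O(L^2/t^2)$ for every $t\le\min(M,N)$.

## 6 Conclusion

We have determined, up to factors depending only on $q$ and $\Lambda$, how much $q$ redundant equations can improve the worst-case dual gap of the SOR method for TP with $M,N\ge4$. The total flow equation removes the singular value $\sigma_0=1$ from the rate, and each further pair of equations removes the next one.

The constants have not been optimized, and no computational experiments are reported. The lower bound concerns the dual gap, for a fixed list followed by the bounds and one preassigned parameter per sweep. We have not proved a matching lower bound for the residual or for the random order of Theorem 5.1.
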